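# Factorization of the Quenched Spectral Density of a Chiral Random Matrix Model by Counting Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the formula of Splittorff and Verbaarschot for the quenched microscopic spectral density at nonzero chemical potential. The setting is the original one: the Gaussian chiral one-matrix model at zero topological charge, in the limit of weak non-Hermiticity. Counting eigenvectors gives an exact expression for the density at finite matrix size. The fermionic factor of the formula comes from the Jacobian of this count. The bosonic factor comes from the distribution of one element of a random unitary matrix. The density converges uniformly on compact subsets of the microscopic plane. We also prove that, away from the origin, the two factors are the normalized limits of the fermionic and the regularized bosonic partition functions. No replicas, supersymmetry or orthogonal polynomials are used.

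## I. Introduction

The eigenvalues of a matrix with simple spectrum can be counted by counting its eigenvectors. In a unitarily invariant ensemble all directions are equally likely, so it is enough to count near the first basis vector. There the matrix is block triangular, and the eigenvalue is one of its matrix elements. The subject of this paper is the application of this observation to Stephanov's model [1] of the Dirac operator at chemical potential $\mu>0$,

$$
D=\begin{pmatrix}0&iW+\mu\\ iW^\dagger+\mu&0\end{pmatrix}. \tag{1}
$$

Here $D$ has even size $N$, and $W$ is a square complex matrix with weight $\exp(-\frac N2{\rm Tr}\,WW^\dagger)$.

We denote by $\rho_N(z)$ the mean density of the eigenvalues of $D$, with total mass $N$. The phase quenched partition functions with one fermionic or one bosonic pair of flavors are

$$
Z_1(z)=\big\langle|\det(D+z)|^2\big\rangle,\qquad
Z_{-1}(z)=\lim_{\epsilon\to0}\frac{\big\langle{\det}^{-1}[(D+z)^\dagger(D+z)+\epsilon^2]\big\rangle}{\pi\log\epsilon^{-2}} . \tag{2}
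$$

The limit is taken against continuous test functions of compact support. We will see that it exists and is a continuous function for $z\ne0$.

In the microscopic limit at weak non-Hermiticity, $\mu_s=\mu\sqrt N$ and $\eta=zN$ are kept fixed. The result involves the two functions

$$
\mathcal F(\eta)=\int_0^1 d\lambda\,\lambda\,e^{-2\mu_s^2\lambda^2}I_0(\lambda\eta)I_0(\lambda\eta^*),\qquad
\mathcal B(\eta)=e^{-\frac{\eta^2+\eta^{*2}}{8\mu_s^2}}K_0\Big(\frac{|\eta|^2}{4\mu_s^2}\Big).
$$

**Theorem.** *Fix $\mu_s>0$ and put $\mu=\mu_s/\sqrt N$ in (1). Then, uniformly for $\eta$ in compact subsets of $\mathbb C$,*

$$
\lim_{N\to\infty}\frac1{N^2}\rho_N\Big(\frac\eta N\Big)=\frac{|\eta|^2}{2\pi\mu_s^2}\,\mathcal F(\eta)\,\mathcal B(\eta), \tag{3}
$$

*where the right side is zero at $\eta=0$. For $\eta\ne0$, the functions $Z_1(\eta/N)$ and $Z_{-1}(\eta/N)$, divided by constants that depend only on $N$ and $\mu_s$, converge to $\mathcal F(\eta)$ and $\mathcal B(\eta)$, and*

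$$
\rho_N(z)=4|z|^2Z_1(z)Z_{-1}(z)\,(1+o(1)),\qquad z=\eta/N. \tag{4}
$$

The density (3), with its factorization, is the main new result of Splittorff and Verbaarschot [2]. Their expression is $\pi$ times (3) because they normalize to $N$ eigenvalues per unit length, whereas (1) has $N/\pi$. They derive a Toda lattice equation for a positive integer number of replicas and continue it to zero replicas. They then compute $Z_{-1}$ from a noncompact $\sigma$-model and fix the constant by a spectral flow argument. As they point out, the Toda lattice equation does not by itself justify the continuation.

The simplest earlier route to the right side of (3) that we know is due to Osborn [3]. He changes the model, multiplying $\mu$ by a second Gaussian matrix, and obtains all correlation functions of the new model. This requires the joint eigenvalue density, the orthogonality of Laguerre polynomials in the complex plane (proved in [4,5]), and the asymptotics of their kernel. Returning to (1) requires a universality argument in addition. Basile and Akemann [6] use superbosonization to relate the two-matrix model to the chiral Lagrangian. They state that (1) can be treated in the same way, but omit this more involved case.

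We work with (1) directly. The proof of (3) consists of one counting formula and one Laplace integral over $2\times2$ matrices.

These tools have a history. The reduction of a spectral density to an averaged determinant of a smaller matrix goes back at least to Edelman, Kostlan and Shub [7]. It was applied to several complex ensembles by Fyodorov and Khoruzhenko [8] and formulated as a Kac–Rice count by Fyodorov [9]. Osman [10] combined it with a duality formula for weakly non-Hermitian matrices without chiral symmetry. Our count is a one-step version of the triangularization in [3], where $K_0$ also arises from the ratio of two diagonal elements. The duality we use is the standard one for this model [1,11]. What we add is that, after a random rotation, the one-step count can be done exactly for (1) and produces both factors in (3).

In section II we compute the density at finite $N$. The microscopic limit is taken in section III, and section IV contains concluding remarks. The appendix treats the limit $\epsilon\to0$ in (2) and is not needed for (3).

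## II. The Spectral Density at Finite $N$

In this section we express $\rho_N$ as a one-dimensional integral of a fermionic partition function.

### A. Restoring the Unitary Invariance

Write $N=2n+2$ with $n\ge3$. We multiply $D$ by $\sqrt{n+1}$, so that the elements of $W$ become standard complex Gaussians, with density $\pi^{-1}e^{-|w|^2}$. The rescaled chemical potential and spectral variable are

$$
m=\mu\sqrt{n+1}=\frac{\mu_s}{\sqrt2},\qquad \zeta=x+iy=z\sqrt{n+1}=\frac{\eta}{2\sqrt{n+1}} . \tag{5}
$$

Quantities that refer to the rescaled matrix carry a hat.

Let $B$ be an independent Haar distributed matrix in $U(n+1)$. Conjugate $\hat D$ by ${\rm diag}(B,1)$ and rename $BW$ as $W$, which is again Gaussian and independent of $B$. The off-diagonal blocks become

$$
P=iW+mB,\qquad Q=iW^\dagger+mB^\dagger .
$$

Their joint distribution is invariant under $(P,Q)\to(V_1PV_2^\dagger,V_2QV_1^\dagger)$ for all unitary $V_1$ and $V_2$.

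The eigenvalues of $\hat D$ are $\pm\sqrt{\omega_j}$, where the $\omega_j$ are the eigenvalues of $PQ$. Almost surely the $\omega_j$ are distinct and nonzero. Indeed, the determinant and the discriminant of $PQ$ are polynomials in ${\rm Re}\,W$ and ${\rm Im}\,W$ that do not vanish at $W=B\,{\rm diag}(1,\dots,n+1)$. The $\omega_j$ are then in one-to-one correspondence with the pairs of complex lines $(\mathbb Cu,\mathbb Cv)$ such that

$$
Pv\in\mathbb Cu,\qquad Qu\in\mathbb Cv. \tag{6}
$$

In this correspondence $u$ is an eigenvector of $PQ$ and $v$ is proportional to $Qu$.

### B. Counting Eigenvectors

Separate the first row and column,

$$
W=\begin{pmatrix}w&h^\dagger\\ g&W'\end{pmatrix},\qquad
B=\begin{pmatrix}c&\beta^\dagger\\ \alpha&B'\end{pmatrix},\qquad |\alpha|^2=|\beta|^2=1-|c|^2 .
$$

Let $P'$ and $Q'$ be the lower right $n\times n$ blocks of $P$ and $Q$. The upper left elements of $P$ and $Q$ are

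$$
a=iw+mc,\qquad b=iw^*+mc^* .
$$

Finally, let $\Delta_j=\prod_{l\ne j}(\omega_j-\omega_l)$ be the derivative of the characteristic polynomial of $PQ$ at $\omega_j$. We claim that, for every Borel function $f\ge0$,

$$
\Big\langle\sum_jf(\omega_j,\Delta_j)\Big\rangle=\frac1{n!^2}\Big\langle f(ab,\Delta)\,|\Delta|^2\,e^{-2m^2(1-|c|^2)}\Big\rangle,\qquad \Delta=\det(ab-P'Q'). \tag{7}
$$

The second argument of $f$ will be used only for $Z_{-1}$.

Since (7) is an identity between finite measures, we may take $f$ bounded and continuous. Place the mass $f(\omega_j,\Delta_j)$ at the $j$-th solution of (6) and average. This gives an invariant measure on $\mathbb{CP}^n\times\mathbb{CP}^n$, which is therefore the uniform probability measure times the left side of (7). We use the coordinates $u=(1,p)$ and $v=(1,q)$ with $p,q\in\mathbb C^n$. The uniform measure on $\mathbb{CP}^n$ has density $n!\,\pi^{-n}(1+|p|^2)^{-n-1}$, so the density of our measure at $p=q=0$ is

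$$
n!^2\,\pi^{-2n}\Big\langle\sum_jf(\omega_j,\Delta_j)\Big\rangle . \tag{8}
$$

We now compute the same density directly. In these coordinates, (6) reads

$$
\begin{aligned}
ig+m\alpha+P'q&=\big[a+(ih^\dagger+m\beta^\dagger)q\big]\,p,\\
ih+m\beta+Q'p&=\big[b+(ig^\dagger+m\alpha^\dagger)p\big]\,q,
\end{aligned}
$$

and the eigenvalue is the product of the two square brackets. Fix $w$, $W'$ and $B$, and view these as real-linear equations for $(g,h)$. Their linear part differs from multiplication by $i$ by an operator of norm at most $|p||q|$. For $|p|,|q|<1/2$ they therefore have a unique solution $(g,h)=\Phi(p,q)$, which is smooth. To first order in $(p,q)$ it is

$$
i\begin{pmatrix}g\\h\end{pmatrix}=-m\begin{pmatrix}\alpha\\\beta\end{pmatrix}+\begin{pmatrix}a&-P'\\-Q'&b\end{pmatrix}\begin{pmatrix}p\\q\end{pmatrix}. \tag{9}
$$

Let $J$ be the absolute value of the real Jacobian of $\Phi$. The change of variables formula with multiplicities [12] states that, for smooth $\Phi$ and Borel $\varphi\ge0$,

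$$
\int dY\sum_{X\in\Phi^{-1}(Y)}\varphi(X)=\int dX\,J(X)\,\varphi(X).
$$

Applied to the Gaussian integral over $Y=(g,h)$, it shows that our measure has the density

$$
\pi^{-2n}\big\langle f\,J\,e^{-|\Phi|^2}\big\rangle_{w,W',B} .
$$

This is continuous in $(p,q)$, because the integrand is continuous and bounded by a polynomial in $|w|$ and $\|W'\|$.

At $p=q=0$, equation (9) gives $|\Phi|^2=2m^2(1-|c|^2)$ and $J=|\Delta|^2$. At this point $P$ and $Q$ are block triangular, so the arguments of $f$ are $ab$ and $\Delta$. Comparison with (8) proves (7).

### C. The Density as a One-Dimensional Integral

Take $f$ to depend only on $\omega$. Since $B'^\dagger B'=1-\beta\beta^\dagger$, the singular values of $B'$ are $|c|,1,\dots,1$. By the unitary invariance of $W'$, the average of $|\Delta|^2$ over $W'$ is $F_n(\sqrt{ab},|c|)$, where

$$
F_n(\zeta,r)=\left\langle\left|\det\begin{pmatrix}\zeta&iW'+C\\ iW'^\dagger+C&\zeta\end{pmatrix}\right|^2\right\rangle,\qquad C=m\,{\rm diag}(r,1,\dots,1). \tag{10}
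$$

Only the two numbers $w$ and $c$ remain. As $c$ is one coordinate of a uniform unit vector in $\mathbb C^{n+1}$, their joint density is $n\pi^{-2}e^{-|w|^2}(1-|c|^2)^{n-1}$ on $|c|<1$. We substitute

$$
a=\zeta e^{t+i\theta},\qquad b=\zeta e^{-t-i\theta},\qquad t\in\mathbb R,\quad 0\le\theta<2\pi .
$$

Each $(a,b)$ with $ab\ne0$ is covered twice, once for each of the eigenvalues $\zeta=\pm\sqrt{ab}$. From $a+b^*=2mc$ and $a-b^*=2iw$ we find

$$
d^2w\,d^2c=\frac{d^2a\,d^2b}{4m^2}=\frac{|\zeta|^2}{m^2}\,d^2\zeta\,dt\,d\theta
$$

and

$$
|c|^2=r_t^2\equiv\frac{x^2\cosh^2t+y^2\sinh^2t}{m^2},\qquad |w|^2=m^2r_t^2-x^2+y^2 .
$$

Nothing depends on $\theta$. Thus (7) gives the exact density

$$
\hat\rho(\zeta)=\frac{2n|\zeta|^2}{\pi m^2\,n!^2}\int_{-\infty}^\infty dt\,\kappa(\zeta,t)\,F_n(\zeta,r_t), \tag{11}
$$

where

$$
\kappa(\zeta,t)=(1-r_t^2)^{n-1}\,e^{x^2-y^2+m^2(r_t^2-2)}\quad\text{for }r_t<1,
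$$

and $\kappa=0$ otherwise.

## III. The Microscopic Limit

In this section $m$ is fixed and $n\to\infty$. We first show that the leading behavior of $F_n$ does not depend on $r$. It can then be taken out of the integral (11), and this is the factorization.

### A. The Fermionic Partition Function

We will prove that, if $2\sqrt n\,\zeta\to\eta$, then uniformly in $r\in[0,1]$

$$
\frac{F_n(\zeta,r)}{n!\,(n+1)!}\longrightarrow2e^{2m^2}\mathcal F(\eta). \tag{12}
$$

#### 1. Reduction to $2\times2$ matrices

The complex conjugate of the determinant in (10) is the same determinant with $(\zeta,C)$ replaced by $(\zeta^*,-C)$. To see this, take the adjoint and conjugate by ${\rm diag}(1,-1)$. We write the two determinants as Gaussian integrals over $n$-component Grassmann vectors $\psi_k,\phi_k$, with $k=1,2$.

A standard complex Gaussian $w$ satisfies $\langle e^{wX+w^*Y}\rangle=e^{XY}$ for even Grassmann elements $X$ and $Y$. Using this twice gives

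$$
\Big\langle e^{\,i\sum_k(\bar\psi_kW'\phi_k+\bar\phi_kW'^\dagger\psi_k)}\Big\rangle_{W'}
=e^{\sum_{k,l}(\bar\psi_k\cdot\psi_l)(\bar\phi_l\cdot\phi_k)}
=\Big\langle e^{\sum_{k,l}(S_{kl}\,\bar\psi_k\cdot\psi_l+S_{kl}^*\,\bar\phi_l\cdot\phi_k)}\Big\rangle_S,
$$

where $S$ is a $2\times2$ matrix of independent standard complex Gaussians. All three exponentials are polynomials, so there is no question of convergence.

Because $C$ is diagonal, the Grassmann integral now factorizes over the $n$ components. With $M={\rm diag}(\zeta,\zeta^*)$ and $\sigma_3={\rm diag}(1,-1)$ we obtain

$$
F_n(\zeta,r)=\big\langle d(mr)\,d(m)^{n-1}\big\rangle_S, \tag{13}
$$

where

$$
\begin{aligned}
d(\gamma)&=\det\begin{pmatrix}S+M&\gamma\sigma_3\\ \gamma\sigma_3&S^\dagger+M\end{pmatrix}\\
&=\det(S+M)\det(S^\dagger+M)-\gamma^2\,{\rm Tr}\big[(S+M)\sigma_3(S^\dagger+M)\sigma_3\big]+\gamma^4 .
\end{aligned} \tag{14}
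$$

By Gram–Schmidt, $|\det S|^2$ is a product of independent Gamma variables with parameters 1 and 2. Hence the denominator in (12) is $\langle|\det S|^{2n}\rangle$.

#### 2. The Laplace integral

Write $S=UV{\rm diag}(s_1,s_2)V^\dagger$. The matrices $U,V\in U(2)$ are independent and Haar distributed. The singular values are independent of them, with density proportional to $s_1s_2(s_1^2-s_2^2)^2e^{-s_1^2-s_2^2}$.

Put $s_k=\sqrt n+\xi_k$. For fixed $\xi$, $U$ and $V$ we have $S=\sqrt n\,U+O(1)$, and (14) gives, uniformly for $0\le\gamma\le m$,

$$
\frac{d(\gamma)}{|\det S|^2}=1+\frac{L_\gamma(U)+o(1)}n,\qquad
L_\gamma(U)=\eta\,{\rm Re}\,U_{11}+\eta^*\,{\rm Re}\,U_{22}-\gamma^2\,{\rm Tr}\,U\sigma_3U^\dagger\sigma_3 .
$$

The integrand in (13) is therefore $|\det S|^{2n}(e^{L_m(U)}+o(1))$. The radial factors have the limits

$$
(e/n)^ns_k^{2n}e^{-s_k^2}\to e^{-2\xi_k^2},\qquad n^{-2}s_1s_2(s_1^2-s_2^2)^2\to4(\xi_1-\xi_2)^2 . \tag{15}
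$$

To take the limit under the integral we need a bound. The singular values of $S+M$ and of $S^\dagger+M$ are at most $s_k+|\zeta|$. By Cauchy–Schwarz, the trace in (14) is then at most $\sum_k(s_k+|\zeta|)^2$ in modulus. It follows that

$$
|d(\gamma)|\le R_1^2R_2^2,\qquad R_k^2=(s_k+|\zeta|)^2+m^2 .
$$

The inequality $\log X\le X-1$ at $X=R_k/\sqrt n$ gives

$$
(e/n)^nR_k^{2n}e^{-s_k^2}\le e^{R_k^2-s_k^2-(R_k-\sqrt n)^2}\le e^{-\xi_k^2+K(1+|\xi_k|)},
$$

with $K$ independent of $n$. In the last step we used $0\le R_k-s_k\le|\zeta|+m$ and $\zeta=O(n^{-1/2})$. The second factor in (15) is bounded by a fixed polynomial in $|\xi_1|$ and $|\xi_2|$.

Dominated convergence thus applies to both the numerator and the denominator of (12). The $\xi$-integrals cancel, and the ratio tends to $\int dU\,e^{L_m(U)}$.

For a Haar distributed $U\in U(2)$, the number $\lambda^2=|U_{11}|^2=|U_{22}|^2$ is uniform on $[0,1]$. Given $\lambda$, the phases of $U_{11}$ and $U_{22}$ are independent and uniform. Moreover, ${\rm Tr}\,U\sigma_3U^\dagger\sigma_3=4\lambda^2-2$. Each phase average gives a Bessel function, so that

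$$
\int dU\,e^{L_m(U)}=\int_0^1 2\lambda\,d\lambda\;e^{2m^2-4m^2\lambda^2}I_0(\lambda\eta)I_0(\lambda\eta^*).
$$

Since $4m^2=2\mu_s^2$, this proves (12). The sequences $\zeta$ and $r$ were arbitrary, so the convergence is uniform for bounded $\sqrt n\,\zeta$ and $r\in[0,1]$.

### B. The Microscopic Spectral Density

With the scaling (5), equation (11) becomes

$$
\frac1{N^2}\rho_N\Big(\frac\eta N\Big)=\frac{\hat\rho(\zeta)}{4(n+1)}
=\frac n{n+1}\,\frac{|\eta|^2}{4\pi\mu_s^2}\int dt\,\kappa(\zeta,t)\,\frac{F_n(\zeta,r_t)}{n!\,(n+1)!}. \tag{16}
$$

The combination

$$
(n+1)\,r_t^2=\frac{|\eta|^2\cosh2t+{\rm Re}\,\eta^2}{4\mu_s^2}
$$

does not depend on $n$ and is at least $|\eta|^2t^2/2\mu_s^2$. For $n\ge3$ and bounded $\eta$ we therefore have $\kappa\le{\rm const}\cdot e^{-|\eta|^2t^2/4\mu_s^2}$. Dominated convergence gives, uniformly on compact subsets of $\eta\ne0$,

$$
\int dt\,\kappa(\zeta,t)\longrightarrow e^{-2m^2}\int_{-\infty}^\infty dt\,e^{-\frac{|\eta|^2\cosh2t+{\rm Re}\,\eta^2}{4\mu_s^2}}=e^{-2m^2}\mathcal B(\eta). \tag{17}
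$$

The last equality is the integral representation $K_0(X)=\int_{-\infty}^\infty e^{-X\cosh2t}dt$.

Inserting (12) and (17) in (16) gives (3) away from the origin. The bound on $\kappa$ also shows that (16) is $O(|\eta|)$ as $\eta\to0$, uniformly in $n$. The convergence is thus uniform on all compact sets, which completes the proof of (3).

### C. The Bosonic Partition Function and the Factorization

It remains to identify the two factors with the partition functions (2). By (10) we have $\hat Z_1(\zeta)=F_{n+1}(\zeta,1)$, so the assertion about $Z_1$ is contained in (12).

The logarithmic divergence in (2) comes from a single eigenvalue close to the mass, as is known from the two-matrix model [13,14]. We check in the appendix that

$$
\hat Z_{-1}(\zeta)=\Big\langle\sum_{j,\pm}\frac{\delta^2(\zeta\mp\sqrt{\omega_j})}{4|\omega_j|\,|\Delta_j|^2}\Big\rangle . \tag{18}
$$

In (7), the weight $|\Delta_j|^{-2}$ cancels the Jacobian $|\Delta|^2$, which is almost surely nonzero. Hence $\hat Z_{-1}$ is given by (11) with $F_n$ replaced by $1/(4|\zeta|^2)$,

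$$
\hat Z_{-1}(\zeta)=\frac n{2\pi m^2\,n!^2}\int dt\,\kappa(\zeta,t). \tag{19}
$$

This is continuous for $\zeta\ne0$, and (17) is the assertion about $Z_{-1}$.

Since $\mathcal F>0$, equation (12) also shows that $F_n(\zeta,r)=(n+1)^{-2}\hat Z_1(\zeta)(1+o(1))$ uniformly in $r$. Comparing (11) with (19), we find

$$
\hat\rho(\zeta)=\frac{4|\zeta|^2}{(n+1)^2}\,\hat Z_1(\zeta)\hat Z_{-1}(\zeta)\,(1+o(1)).
$$

The product $Z_1Z_{-1}$ is unchanged by the rescaling, while $\rho_N(z)=(n+1)\hat\rho(\zeta)$ and $|\zeta|^2=(n+1)|z|^2$. This gives (4) and completes the proof of the theorem.

## IV. Conclusions and Outlook

We have proved the formula of Splittorff and Verbaarschot for the Gaussian model (1) at weak non-Hermiticity, including its normalization. Both factors come from the counting formula (7). The fermionic factor is its Jacobian. The bosonic factor is the distribution of $c$, which is the overlap of the two normalized chiral components of an eigenvector of $D$. The two decouple at large $N$ because $c$ changes only one of the $n$ singular values of $B'$.

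The proof bypasses the Toda lattice equation and does not justify its replica limit in general. We have not revisited the previously known correlation functions that are rederived in [2]. The application of (3) to QCD rests, as before, on universality.

The argument of section II B uses little about $B$ beyond the invariance of its distribution. It would be interesting to apply it to other distributions of $B$ and to nonzero topological charge, and to iterate it for higher correlation functions.

## Appendix: The Limit $\epsilon\to0$

In this appendix we prove (18). Let $X=\hat D+\zeta$ and $\chi(\zeta)=\det X=\prod_j(\zeta^2-\omega_j)$. Almost surely, the $N$ zeros $\zeta_k=\pm\sqrt{\omega_j}$ are simple, and $|\chi'(\zeta_k)|^2=4|\omega_j||\Delta_j|^2$. Let $\varphi$ be continuous and supported in a disk of radius $L$, and put

$$
T_\epsilon=\frac1{\pi\log\epsilon^{-2}}\int\frac{\varphi(\zeta)\,d^2\zeta}{\det(X^\dagger X+\epsilon^2)},\qquad 0<\epsilon\le\tfrac12 .
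$$

We will use the elementary integral

$$
\int_{|\zeta|<L}\frac{d^2\zeta}{A|\zeta|^2+\delta}=\frac\pi A\log\Big(1+\frac{AL^2}\delta\Big). \tag{A1}
$$

First fix the matrix. The rank of $X$ is at least $N-1$ for every $\zeta$. Therefore $\det(X^\dagger X+\epsilon^2)=|\chi|^2+\epsilon^2H$, where, on the support of $\varphi$, the function $H$ lies between two positive constants independent of $\epsilon$. Outside small disks around the $\zeta_k$ the integrand stays bounded. Inside them we apply (A1), and then let their radii tend to zero. This gives

$$
\lim_{\epsilon\to0}T_\epsilon=\sum_k\frac{\varphi(\zeta_k)}{|\chi'(\zeta_k)|^2}. \tag{A2}
$$

To average (A2) we need a dominating function. If $\zeta_k$ is the zero nearest to $\zeta$, then $|\zeta_k-\zeta_l|\le2|\zeta-\zeta_l|$ for all $l$. Hence

$$
\det(X^\dagger X+\epsilon^2)\ge|\chi(\zeta)|^2+\epsilon^{2N}\ge4^{-N}|\chi'(\zeta_k)|^2|\zeta-\zeta_k|^2+\epsilon^{2N}.
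$$

The integral of the reciprocal of the right side over a disk of radius $L$ is largest when the disk is centered at $\zeta_k$. We use (A1) together with $\log(1+AL^2\epsilon^{-2N})\le N\log\epsilon^{-2}+AL^2$, and sum over $k$. The result is

$$
|T_\epsilon|\le K\Big(1+\sum_k|\chi'(\zeta_k)|^{-2}\Big),
$$

where $K$ depends only on $N$ and $\varphi$.

By (7), the mean of the last sum is at most $\langle|ab|^{-1}\rangle$. Since $|a|^2+|b|^2=2|w|^2+2m^2|c|^2$, the density of $(a,b)$ is bounded by a constant times $e^{-(|a|^2+|b|^2)/2}$. This mean is therefore finite. Dominated convergence in (A2) gives (18).
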